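\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the Price of Horizon-Free Learning Rate Schedules\\ for Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long steps allow gradient descent to match momentum methods on least squares problems, provided that the number of iterations is fixed in advance. We determine what is lost when one infinite sequence of step sizes has to work at every stopping time. This is the least squares case of a question of Kornowski and Shamir. If the condition number $\kappa$ is known, we show that the best such schedule needs $\Theta(\sqrt\kappa\log\log(1/\epsilon))$ more iterations than the Chebyshev method to reach accuracy $\epsilon$. In particular, step sizes and momentum are not equivalent even for quadratics. We then show that any monotone family of error guarantees attained by gradient-span methods is attained by a single schedule with at most $44$ times as many iterations. If $\kappa$ is unknown, one schedule matches $n$ Chebyshev steps for all $\kappa$ at once after $\frac2\pi n\log n+O(n)$ iterations, and this is optimal among all methods with predetermined coefficients. Finally, we characterize the iteration complexities that such methods can achieve, and obtain an accelerated form of early stopping that does not saturate.
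\end{abstract}

\section{Introduction}

The length of a training run is often decided while the run is in progress, for instance by monitoring a validation error. A learning rate schedule suited to this practice must be \emph{horizon-free}: it is one infinite sequence of step sizes, and every iterate is a possible output. Schedules that accelerate gradient descent use occasional very long steps, and their guarantees usually hold only at special times. Kornowski and Shamir~\cite{KS} therefore asked for the best rate that a schedule can guarantee at all times, in both the convex and the strongly convex case. For least squares, this leads to three questions: (a) \emph{Does ignorance of the horizon cost anything?} (b) \emph{How large can the cost be?} (c) \emph{What changes if the condition number is unknown too?}

When the horizon $n$ is known, gradient descent with the reciprocal roots of a Chebyshev polynomial as step sizes reproduces the $n$th iterate of the optimal momentum method~\cite{Young}. For this reason, step sizes and momentum are commonly described as equivalent for quadratics; see, e.g.,~\cite{APrandom}. However, momentum moves all the roots of the error polynomial at each iteration, while gradient descent adds one root and keeps the others forever. Infinite schedules with the optimal exponential rate are known~\cite{Reichel, APrandom}, but we are not aware of a lower bound that quantifies the cost of this restriction.

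In this paper, we answer the three questions. Specifically:
\begin{enumerate}
\item \textbf{The price of the horizon.} For $\kappa$-conditioned problems, every schedule has worst-case error larger than that of the Chebyshev method by a fixed power of $k/\sqrt\kappa$ at infinitely many times $k$, and a fixed power is enough (Theorem~\ref{thm:horizon}). In iterations, the price is an additive $\Theta(\sqrt\kappa\log\log(1/\epsilon))$, with absolute constants (Corollary~\ref{cor:delay}).

\item \textbf{Equivalence up to a constant factor.} Consider spectral error guarantees that improve with the horizon and with the eigenvalue. If gradient-span methods attain them, even adaptively and with a different method for each horizon, then one schedule attains them with at most $44$ times as many iterations (Theorem~\ref{thm:equivalence}).

\item \textbf{An optimal universal schedule.} One schedule matches $n$ steps of the tuned Chebyshev method, for every $n$ and every $\kappa\le\bar\kappa\le\infty$, after $\frac2\pi n\log\min\{n,\sqrt{\bar\kappa}\}+O(n)$ iterations. Among methods with predetermined coefficients, momentum, randomization and knowledge of $n$ can only improve the $O(n)$ term (Theorem~\ref{thm:universal}).

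\item \textbf{Achievable rates and early stopping.} A single inequality decides, up to a constant factor, which iteration complexities are achievable with predetermined coefficients (Theorem~\ref{thm:kraft}). It yields a schedule whose $k$th iterate regularizes at scale $k^{-2}$, for every $k$ and under source conditions of every order (Corollary~\ref{cor:risk}).
\end{enumerate}

\subsection{Related works}

\paragraph{Anytime acceleration.}
For general smooth convex functions, the silver schedule~\cite{APsilver} accelerates gradient descent at exponentially spaced times. Zhang et al.~\cite{ZLDC} obtain the rate $O(k^{-1.119})$ at all times, and the rate $O(k^{-2})$ is impossible in that class; see~\cite{MaChen} and the work discussed there. For quadratics with power-law spectra, Velikanov and Yarotsky~\cite{VY} give an accelerated schedule that depends on the exponent, with a guarantee for the best iterate so far. Accelerated regularization is otherwise obtained with momentum, as in the $\nu$-methods~\cite{Brakhage, PR}, each of which is optimal for a bounded range of source conditions.

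\paragraph{Ordering Chebyshev steps.}
Our constructions use the recursive ordering of Lebedev and Finogenov~\cite{LF}, in the direction for which Agarwal et al.~\cite{AGZ} showed that the partial products do not expand. Lemma~\ref{lem:order} is this known fact. Proposition~\ref{prop:simple} and Theorem~\ref{thm:horizon}(a) follow quickly from it, and are close in spirit to the use of Leja points~\cite{Reichel}.

\paragraph{Polynomials with nested zeros.}
Erd\H{o}s asked whether $\max_{|z|=1}\prod_{i\le k}|z-z_i|$ can stay bounded for a sequence on the unit circle. Wagner~\cite{Wagner} showed that it cannot, and Beck~\cite{Beck} showed that it exceeds a power of $k$ infinitely often. Theorem~\ref{thm:horizon}(b) is an analogue for an interval and a normalization point close to it. The device of evaluating a smoothed potential at the next zero and summing over time is one that we recall from a recent short solution of Erd\H{o}s's problem~\cite{E119}. The new ingredient is to weight each zero by its step size, which makes the exponent independent of $\kappa$.

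\paragraph{Fast decreasing polynomials.}
Ivanov and Totik~\cite{IT} determined, up to constant factors, the least degree of a polynomial that equals one at the origin and lies below a given monotone envelope. Their criterion involves a logarithmic integral like the one in Section~\ref{sec:conservation}, and the three regimes in our proof of Theorem~\ref{thm:equivalence} also appear in their work; see also~\cite{ST}. These results concern one polynomial at a time, whereas we need nested zeros and control of every partial product.

\paragraph{Unknown condition number.}
Restart schemes adapt to unknown strong convexity at a logarithmic cost~\cite{RdA, FQ}, and dividing time among scales goes back at least to Luby et al.~\cite{LSZ}. We identify the necessary cost for predetermined coefficients, including its leading constant. Arjevani and Shamir~\cite{AS} state a lower bound of order $\kappa\log(1/\epsilon)$ for such methods when $\kappa$ is unknown. Corollary~\ref{cor:overhead} shows that this cannot be read as a bound up to constant or logarithmic factors.

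\subsection{Setup and preliminaries}

Let $X\in\mathbb R^{m\times p}$, $y\in\mathbb R^m$ and $L(\beta)=\frac1{2m}\|y-X\beta\|^2$. We assume that an upper bound on the Hessian $H=X^TX/m$ is known, and rescale so that $H\preceq I$. A problem is \emph{$\kappa$-conditioned} if the non-zero eigenvalues of $H$ lie in $[1/\kappa,1]$. Let $\hat\beta$ be the minimizer closest to the initialization $\beta_0$, and let $\Delta_k=\beta_k-\hat\beta$.

A \emph{schedule} is a fixed infinite sequence of real numbers $\{\eta_k\}_{k\ge1}$. The iterates $\beta_k=\beta_{k-1}-\eta_k\nabla L(\beta_{k-1})$ satisfy
\begin{equation}\label{eq:Phi}
\Delta_k=\Phi_k(H)\Delta_0,\qquad \Phi_k(\lambda):=\prod_{i=1}^k(1-\eta_i\lambda);
\end{equation}
see, e.g.,~\cite[Proposition~1]{SLR}. All the schedules that we construct have positive steps.

Let $\cP_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$. An $n$-step \emph{gradient-span method} returns a point with error $\Delta_n=q(H)\Delta_0$ for some $q\in\cP_n$. The polynomial may depend on the problem, as it does for conjugate gradients. The method is \emph{oblivious} if $q$ is chosen, possibly at random, independently of the problem. This covers any predetermined combination of step sizes, momentum, averaging and restarts.

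Let $T_n$ be the Chebyshev polynomial of the first kind. For $\mu,\lambda\in[0,1)$, define
\[
C_{n,\mu}(\lambda):=\frac{T_n\big(\frac{1+\mu-2\lambda}{1-\mu}\big)}{T_n\big(\frac{1+\mu}{1-\mu}\big)},\qquad
E_n^*(\lambda):=\frac1{T_n\big(\frac{1+\lambda}{1-\lambda}\big)}=\frac1{\cosh(2n\artanh\sqrt\lambda)},
\]
and extend both to $\lambda=1$ by continuity. We use two classical facts. First, the minimum of $\max_{[\mu,1]}|q|$ over $\cP_n$ is $E_n^*(\mu)$, attained by $C_{n,\mu}$. The Chebyshev method uses momentum to attain it at every $n$. Second, by Markov's inequality for polynomials, if $q\in\cP_n$ and $|q|\le1$ on $[0,1]$, then $|1-q(\lambda)|\le2n^2\lambda$ there. Applying this to $C_{n,\lambda}$, and using $T_n(z)\le(2z)^n$ for $z\ge1$, we get
\begin{equation}\label{eq:Estar}
E_n^*(\lambda)\ge1-2n^2\lambda\qquad\text{and}\qquad E_n^*(\lambda)\ge\Big(\frac{1-\lambda}4\Big)^n.
\end{equation}
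Logarithms are natural, arithmetic is exact, and implied constants are absolute unless we say otherwise.

\section{Stable blocks and a conservation law}

This section provides a tool for building schedules and a tool for proving lower bounds.

\subsection{Stable blocks}

\begin{definition}
A finite list of positive step sizes is a \emph{stable block} if the product $\prod(1-\eta_i\lambda)$ over each of its prefixes, including the whole list, has absolute value at most one on $[0,1]$. The product over the whole list is the \emph{polynomial} of the block.
\end{definition}

The single step $\eta=1$ is a stable block, and so is any concatenation of stable blocks. We describe a schedule by giving each block a \emph{release date}, with finitely many blocks below any given date, and running the blocks in order of their dates. Once $k$ is at least the total length of the blocks released by date $n$, we can bound $|\Phi_k|$ on $[0,1]$ by the absolute value of the product of the polynomials of any subset of those blocks.

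\begin{lemma}[Chebyshev ordering~\cite{LF, AGZ}]\label{lem:order}
Let $d$ be a power of two and $\mu\in[0,1)$. Put $z=\frac{1+\mu-2\lambda}{1-\mu}$ and $z_0=\frac{1+\mu}{1-\mu}$. The reciprocal roots of $C_{d,\mu}$ can be ordered so that the product over each proper prefix is a product of factors
\begin{equation}\label{eq:factor}
\frac{T_g(z)+s}{T_g(z_0)+s},\qquad 0\le s<1,
\end{equation}
whose degrees $g$ are distinct powers of two smaller than $d$. In this order they form a stable block.
\end{lemma}

\begin{proof}
We prove the first claim for the roots of $T_d-c$, for every $c\in(-1,1)$, by induction on $d$. These roots lie in $(-1,1)$, so they correspond to positive steps. For $d=1$ the only proper prefix is empty. Next,
\[
T_{2d}-c=2(T_d+s)(T_d-s),\qquad s=\sqrt{(1+c)/2}\in(0,1).
\]
List the roots of $T_d+s$ and then those of $T_d-s$, each in its inductive order. A proper prefix is either a proper prefix of the first list, or the first list followed by a proper prefix of the second. This proves the claim. For $\lambda\in[0,1]$ we have $z\in[-1,z_0]$, so $|T_g(z)|\le T_g(z_0)$. Hence each factor~\eqref{eq:factor}, and $C_{d,\mu}$ itself, is bounded by one.
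\end{proof}

We also write $C_{d,\mu}$ for this block. As a first illustration, the lemma gives the optimal order for the training loss at every iteration.

\begin{proposition}[Training loss]\label{prop:simple}
The schedule consisting of one unit step followed by $C_{1,0},C_{2,0},C_{4,0},\dots$ satisfies $L(\beta_k)-L(\hat\beta)\le\|\Delta_0\|^2/(2(k+1)^2)$ for every $k\ge1$.
\end{proposition}

\begin{proof}
If $\lambda=\sin^2(\theta/2)$, then $C_{d,0}(\lambda)=\cos d\theta$. Thus
\[
\Phi_{2^j}(\lambda)=\cos^2(\theta/2)\prod_{i<j}\cos(2^i\theta)=\frac{\cos(\theta/2)\sin(2^j\theta)}{2^{j+1}\sqrt\lambda}.
\]
For $2^j\le k<2^{j+1}$, stability gives $\sqrt\lambda\,|\Phi_k(\lambda)|\le2^{-j-1}\le1/(k+1)$. The excess loss is $\frac12\|H^{1/2}\Delta_k\|^2$.
\end{proof}

For more general guarantees, it is convenient to parametrize the spectrum by
\[
\lambda(x):=\frac1{1+x^2},\qquad x\ge0,
\]
so that $\lambda\ge1/\kappa$ corresponds to $x\le\sqrt{\kappa-1}$. For $d$ a power of two, let $B_d:=C_{d,\lambda(d)}$.

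\begin{lemma}[Contracting blocks]\label{lem:third}
The block $B_d$ has length $d$ and satisfies $|B_d(\lambda(x))|\le1/3$ for $0\le x\le d$. If $d\ge2n$, then $|B_d|\le\max\{1/3,E_n^*\}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Here $z_0=1+2/d^2$. Since $T_d$ is convex on $[1,\infty)$ and $T_d'(1)=d^2$, we have $T_d(z_0)\ge3$, which is the first claim. On $[0,\lambda(d)]$, the polynomial $B_d$ is positive and convex, so $B_d(\lambda)\le1-\frac23(1+d^2)\lambda$. If $d\ge2n$, this is at most $1-2n^2\lambda\le E_n^*(\lambda)$.
\end{proof}

\subsection{A conservation law}\label{sec:conservation}

The next identity is a formula of Poisson--Jensen type (compare~\cite{IT, ST}). It shows that all steps $\eta\ge1$ produce the same total logarithmic contraction. The size of such a step only determines how this total is spread over the spectrum.

\begin{proposition}[Conservation law]\label{prop:conservation}
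For every $\eta\in\mathbb C$, taking the square root with non-negative real part,
\begin{equation}\label{eq:identity}
\int_0^\infty\log\frac1{|1-\eta\lambda(x)|}\,dx=\pi\big(1-\operatorname{Re}\sqrt{1-\eta}\big).
\end{equation}
Consequently, for every random $q\in\cP_n$ and every finite $x_0\ge0$,
\begin{equation}\label{eq:budget}
\int_0^{x_0}\log\frac1{\Ex|q(\lambda(x))|}\,dx\le\pi n.
\end{equation}
\end{proposition}

\begin{proof}
Write $\sqrt{1-\eta}=\alpha+i\gamma$. The integrand in~\eqref{eq:identity} is $\log(x^2+1)-\log|x^2+1-\eta|$, and
\[
|x^2+1-\eta|^2=\big((x-\gamma)^2+\alpha^2\big)\big((x+\gamma)^2+\alpha^2\big).
\]
As $R\to\infty$, we have $F(R):=\int_0^R\log(x^2+\alpha^2)\,dx=2R\log R-2R+\pi\alpha+o(1)$. Therefore
\[
\int_0^R\log|x^2+1-\eta|\,dx=\frac{F(R-\gamma)+F(R+\gamma)}2=2R\log R-2R+\pi\alpha+o(1).
\]
Subtracting this from the case $\eta=0$ proves~\eqref{eq:identity}.

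Now factor $q$ as a product of at most $n$ terms $1-\eta_i\lambda$ with $\eta_i\in\mathbb C$. Let $\tilde q$ be obtained by projecting each $\eta_i$ onto the interval $[1,1+x_0^2]$. Since $|1-\eta\lambda|=\lambda\,|\lambda^{-1}-\eta|$, we have $|\tilde q(\lambda(x))|\le|q(\lambda(x))|$ for $x\le x_0$. For $x\ge x_0$, each factor of $\tilde q$ lies in $[0,1]$. Hence~\eqref{eq:identity} gives $\int_0^{x_0}\log(1/|\tilde q(\lambda(x))|)\,dx\le\pi n$. The integrand is bounded below by a deterministic constant, so we may take expectations inside the integral. Jensen's inequality then gives~\eqref{eq:budget}.
\end{proof}

\section{Does the horizon matter?}

In this section, $\kappa\ge2$ is known. Let
\[
\err_k:=\max_{\lambda\in[1/\kappa,1]}|\Phi_k(\lambda)|,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad a:=\log\frac1\rho\in\Big[\frac2{\sqrt\kappa},\frac{5}{2\sqrt\kappa}\Big].
\]
Thus $\err_k$ is the worst-case value of $\|\Delta_k\|/\|\Delta_0\|$. The corresponding value $E_k^*(1/\kappa)$ for the Chebyshev method lies between $\rho^k$ and $2\rho^k$. A schedule can match it at any one time, but the next result shows that it cannot stay within a constant factor.

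\begin{theorem}[Price of the horizon]\label{thm:horizon}
There is an absolute constant $t_0$ such that the following hold for every $\kappa\ge2$.
\begin{enumerate}
\item[(a)] The schedule $C_{1,1/\kappa},C_{2,1/\kappa},C_{4,1/\kappa},\dots$ satisfies $\err_k\le(1+5k/\sqrt\kappa)^4\rho^k$ for all $k\ge1$.
\item[(b)] For every schedule and every $n\ge t_0\sqrt\kappa$, there is a $k\le n$ with $\err_k\ge(n/\sqrt\kappa)^{1/25}\rho^k$.
\end{enumerate}
\end{theorem}

The difficulty in (b) is that only a fraction of order $1/\sqrt\kappa$ of the steps of a good schedule have size comparable to $\kappa$, and these are the steps that matter. We isolate them by weighting each zero of $\Phi_k$ by its step size. An exact differential identity relates the weighted potential to $\log|\Phi_k|$.

\begin{proof}[Proof of (a).]
Let $2^J-1\le k<2^{J+1}-1$. By Lemma~\ref{lem:order}, $\Phi_k$ is a product of factors~\eqref{eq:factor} whose degrees sum to $k$, with each degree $1,2,\dots,2^{J-1}$ occurring at most twice. On $[1/\kappa,1]$, a factor of degree $g$ is bounded by
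\[
\frac{1+s}{T_g(z_0)+s}\le\frac2{T_g(z_0)+1}=\rho^g\Big(\frac2{1+\rho^g}\Big)^2.
\]
Therefore,
\[
\Big(\frac{\err_k}{\rho^k}\Big)^{1/4}\le\prod_{i<J}\frac2{1+\rho^{2^i}}=\frac{2^J(1-\rho)}{1-\rho^{2^J}}\le\frac{2^Ja}{1-e^{-2^Ja}}\le1+2^Ja\le1+\frac{5k}{\sqrt\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b).]
As in the proof of Proposition~\ref{prop:conservation}, projecting the steps onto $[1,\kappa]$ does not increase any $\err_k$. So we may assume that all steps lie in this interval. For $\theta,\theta_i\in[0,\pi]$, write
\[
\xi=\frac1\lambda=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\theta,\qquad \eta_i=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\theta_i .
\]
We view functions of $\xi\in[1,\kappa]$ also as functions of $\theta$, and means are taken with $\theta$ uniform. We use the standard cosine series
\[
\ell(\theta,\phi):=\log|2\cos\theta-2\cos\phi|=-2\sum_{l\ge1}\frac{\cos l\theta\,\cos l\phi}l .
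\]
We also use the following observation. If an integrable function $F$ has mean zero and $F\le A$, then $A-F$ is non-negative with mean $A$, so every cosine coefficient of $F$ is at most $2A$ in absolute value. Moreover, every Abel mean of $F$ is at most $A$, because the Poisson kernel is positive.

\emph{Step 1: the two potentials.} Since $\xi=\frac14(\sqrt\kappa+1)^2|1+\rho e^{i\theta}|^2$, we have
\[
U_k:=\log\frac{|\Phi_k(1/\xi)|}{\rho^k}=\sum_{i\le k}\ell(\theta,\theta_i)-2k\log|1+\rho e^{i\theta}|.
\]
Define the weighted potential
\[
V_k:=\sum_{i\le k}\eta_i\,\ell(\theta,\theta_i)=-2\sum_{l\ge1}\frac{S_l(k)}l\cos l\theta,\qquad S_l(k):=\sum_{i\le k}\eta_i\cos l\theta_i .
\]
Both $U_k$ and $V_k$ have mean zero. Let $D:=\max_{0\le k\le n}\sup U_k\ge0$ and $t:=n/\sqrt\kappa$. We have to show that $D\ge\frac1{25}\log t$ for large $t$.

\emph{Step 2: bounding the weighted potential.} Fix $k\le n$. Differentiating in $\xi$, away from the points $\eta_i$, gives
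\[
\xi\,U_k'=\sum_{i\le k}\frac\xi{\xi-\eta_i}-k=\sum_{i\le k}\frac{\eta_i}{\xi-\eta_i}=V_k' .
\]
Let $Z:=D-U_k$, which is non-negative with mean $D$. Then $(V_k+\xi Z)'=Z$. The singular terms of $V_k+\xi Z$ are $(\eta_i-\xi)\log|\xi-\eta_i|$, so this function extends to an absolutely continuous one. Hence, for some constant $c$,
\[
V_k(\xi)+\xi Z(\xi)=c+\int_1^\xi Z(\xi')\,d\xi'.
\]
Taking means shows that $c\le\kappa D$. Also, $\int_1^\kappa Z\,d\xi=\frac{\kappa-1}2\int_0^\pi Z\sin\theta\,d\theta\le\frac\pi2\kappa D$. Together with the observation above, this gives
\begin{equation}\label{eq:Vbound}
V_k\le A:=3\kappa D\qquad\text{and}\qquad|S_l(k)|\le lA\qquad(0\le k\le n,\ l\ge1).
\end{equation}

\emph{Step 3: summing over time.} Let $r\in(1/2,1)$. Evaluate the Abel mean of $V_{k-1}$ at $\theta_k$ and multiply by $\eta_k$. By~\eqref{eq:Vbound},
\[
-\sum_{l\ge1}\frac{r^l}l\cdot2S_l(k-1)\,\eta_k\cos l\theta_k\le A\eta_k .
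\]
We have $2S_l(k-1)\eta_k\cos l\theta_k=S_l(k)^2-S_l(k-1)^2-\eta_k^2\cos^2l\theta_k$. Summing over $k\le n$, and writing $\sum_{k\le n}\eta_k=\kappa s$, we obtain
\begin{equation}\label{eq:energy}
\sum_{k\le n}\eta_k^2\sum_{l\ge1}\frac{r^l}l\cos^2l\theta_k\le A\kappa s+\sum_{l\ge1}\frac{r^l}lS_l(n)^2\le A\kappa s+\frac{A^2}{(1-r)^2}.
\end{equation}
The inner sum on the left equals $-\frac12\log(1-r)-\frac12\log|1-re^{2i\theta_k}|$, which is at least $\frac12\log\frac1{2(1-r)}>0$. Furthermore, by~\eqref{eq:Vbound},
\[
\sum_{k\le n}\eta_k^2=\frac{\kappa+1}2\,\kappa s+\frac{\kappa-1}2\,S_1(n)\ge\frac{\kappa^2}2(s-3D).
\]
Dividing~\eqref{eq:energy} by $\kappa^2s$ now gives
\begin{equation}\label{eq:final}
\frac14\Big(1-\frac{3D}s\Big)\log\frac1{2(1-r)}\le3D+\frac{9D^2}{s(1-r)^2}.
\end{equation}

\emph{Step 4: conclusion.} The coefficient of $\cos\theta$ in $U_n$ is $-2\sum_{i\le n}\cos\theta_i-2n\rho$. Since $U_n\le D$, it follows that $\sum_{i\le n}\cos\theta_i\ge-n\rho-D$. Using $(\kappa-1)\rho=(\sqrt\kappa-1)^2$, we get
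\[
\kappa s\ge\frac{\kappa+1}2n-\frac{\kappa-1}2(n\rho+D)\ge n\sqrt\kappa-\frac{\kappa D}2,
\]
so $s\ge t-D/2$. If $D>\log t$, we are done. Otherwise $s\ge t/2$, and we choose $1-r=t^{-1/2}\log t$. The last term of~\eqref{eq:final} is then at most $18$. The left-hand side is at least $(\frac18-o(1))\log t$, where the $o(1)$ term depends only on $t$. Hence $D\ge(\frac1{24}-o(1))\log t$, which proves the claim.
\end{proof}

To express this in iterations, let $n_\epsilon$ be the least $n$ with $E_n^*(1/\kappa)\le\epsilon$. For a schedule, let $k_\epsilon\le\infty$ be the least $k$ such that $\err_{k'}\le\epsilon$ for all $k'\ge k$.

\begin{corollary}[Additional iterations]\label{cor:delay}
There are absolute constants $c,C>0$ such that, for every $\kappa\ge2$, the schedule in Theorem~\ref{thm:horizon}(a) has $k_\epsilon\le n_\epsilon+C\sqrt\kappa\log\log(1/\epsilon)$ for all $\epsilon\le e^{-2}$, and every schedule has $k_\epsilon\ge n_\epsilon+c\sqrt\kappa\log\log(1/\epsilon)$ for arbitrarily small values of $\epsilon$.
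\end{corollary}

\begin{proof}
Let $u=\log(1/\epsilon)$, so that $u\le an_\epsilon\le u+3$. Part (a) gives $\err_k\le(1+3ak)^4e^{-ak}$, which is at most $e^{-u}$ whenever $ak\ge u+C'\log u$, for an absolute constant $C'$. This proves the upper bound. The indices $k$ supplied by (b) tend to infinity with $n$, so $\err_k>(ak/3)^{1/25}e^{-ak}$ for infinitely many $k$. For such a $k$ with $ak\ge3$, take $\epsilon$ equal to the right-hand side. Then $ak_\epsilon>ak=u+\frac1{25}\log(ak/3)\ge u+\frac1{25}\log(u/3)$.
\end{proof}

\section{Horizon-free schedules and gradient-span methods}

We have seen that a horizon-free schedule must fall behind. In this section, we show that it never has to fall behind by more than a constant factor, for a wide class of guarantees.

\begin{definition}
A \emph{profile} is a non-increasing function $E:(0,1]\to[0,1]$. It is \emph{attainable in $n$ steps} if some $n$-step gradient-span method satisfies $\|\Delta_n\|\le\|E(H)\Delta_0\|$ on every least squares problem.
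\end{definition}

For example, the Chebyshev method attains the profile that equals $E_n^*(\mu)$ on $[\mu,1]$ and one elsewhere. Profiles of the form $\min\{1,C(n^2\lambda)^{-\nu}\}$ describe accelerated rates under source conditions. A standard duality argument (compare~\cite{Nem}), given in Appendix~\ref{app:proofs}, shows that adapting to the problem does not help to attain a profile.

\begin{lemma}\label{lem:duality}
If $E$ is attainable in $n$ steps, then some $q\in\cP_n$ satisfies $|q|\le E$ on $(0,1]$. In particular, $E\ge E_n^*$.
\end{lemma}

\begin{theorem}[Gradient-span methods $\implies$ one schedule]\label{thm:equivalence}
Let $E_1\ge E_2\ge\cdots$ be profiles such that $E_n$ is attainable in $n$ steps. Then there is a schedule with $|\Phi_k|\le1$ on $[0,1]$ for all $k$, and
\[
|\Phi_k(\lambda)|\le E_n(\lambda)\qquad\text{for all }n\ge1,\ k\ge44n\text{ and }\lambda\in(0,1].
\]
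\end{theorem}

The proof cuts the logarithm of a profile into horizontal layers and assigns one contracting block to each layer. The conservation law bounds the total length of these blocks.

\begin{proof}
Let $n$ be a power of two and put $\Omega(x)=\log_3(1/E_n(\lambda(x)))$. This function is non-negative and non-increasing. By Lemma~\ref{lem:duality} and~\eqref{eq:budget}, $\int_0^\infty\Omega\le\pi n/\log3<3n$. For integers $u\ge1$, let $x_u=\sup\{x:\Omega(x)\ge u\}$, with $\sup\emptyset=0$. Then $\sum_ux_u=\int_0^\infty\lfloor\Omega\rfloor\le3n$. At date $n$, release
\begin{enumerate}
\item[(i)] for each $u$ with $x_u\ge1$, the block $B_d$ with $x_u\le d<2x_u$;
\item[(ii)] the block $B_{2n}$;
\item[(iii)] $3n$ unit steps.
\end{enumerate}
Their total length is at most $6n+2n+3n=11n$. We check that the product of their polynomials is bounded by $E_n$ at each $\lambda=\lambda(x)$.

If $\lambda\ge1/2$, then (iii) contributes $(1-\lambda)^{3n}\le((1-\lambda)/4)^n\le E_n^*(\lambda)\le E_n(\lambda)$, by~\eqref{eq:Estar}. If $E_n(\lambda)\ge1/3$, then (ii) contributes at most $\max\{1/3,E_n^*(\lambda)\}\le E_n(\lambda)$, by Lemma~\ref{lem:third}. In the remaining case, $x>1$ and (ii) contributes at most $1/3$. Every $u\le\lfloor\Omega(x)\rfloor$ has $x_u\ge x$, so (i) contributes at most $3^{-\lfloor\Omega(x)\rfloor}$. The product is at most $3^{-\Omega(x)}=E_n(\lambda)$.

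For general $n$, choose $j$ with $n\le2^j<2n$. The blocks released by date $2^j$ have total length less than $11\cdot2^{j+1}<44n$, and $E_{2^j}\le E_n$.
\end{proof}

\section{What if the condition number is unknown?}

The schedule in Theorem~\ref{thm:equivalence} depends on the guarantees that it has to match. We now ask for one schedule that matches all of them.

\subsection{An optimal universal schedule}

By Lemma~\ref{lem:duality}, a schedule with $|\Phi_k|\le E_n^*$ meets every profile attainable in $n$ steps. In particular, it matches $n$ steps of the Chebyshev method for every condition number at once. The next theorem determines how large $k$ has to be. It allows for a known upper bound $\bar\kappa$ on the condition number, and $\bar\kappa=\infty$ means that none is available.

\begin{theorem}[Price of universality]\label{thm:universal}
Let $\bar\kappa\in[2,\infty]$ and $M_n:=\min\{n,\sqrt{\bar\kappa}\}$.
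\begin{enumerate}
\item[(a)] There is a schedule, depending only on $\bar\kappa$, such that $|\Phi_k|\le1$ on $[0,1]$ for all $k$, and $|\Phi_k|\le E_n^*$ on $[1/\bar\kappa,1]$ for all $n\ge1$ and all
\[
k\ge\frac2\pi\,n\log M_n+Cn .
\]
Here $C$ is an absolute constant.
\item[(b)] Fix $n\ge1$. Suppose that a $k$-step oblivious method satisfies $\Ex\|\Delta_k\|\le E_n^*(1/\kappa)\|\Delta_0\|$ on every $\kappa$-conditioned problem, for every finite $\kappa\in(1,\bar\kappa]$. Then
\[
k\ge\frac2\pi\,n\log M_n-\frac n4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (b).]
Let $q\in\cP_k$ be the polynomial of the method, and let $x_0=\sqrt{M_n^2-1}\le n$. One-dimensional problems show that $\Ex|q(\lambda(x))|\le E_n^*(\lambda(x))$ for $0<x\le x_0$. Since $\log(1/E_n^*(\lambda))\ge2n\sqrt\lambda-\log2$, inequality~\eqref{eq:budget} gives
\[
\pi k\ge\int_0^{x_0}\Big(\frac{2n}{\sqrt{1+x^2}}-\log2\Big)dx\ge2n\log M_n-n\log2 .\qedhere
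\]
\end{proof}

The conservation law suggests how to attain this bound. A step $\eta\ge1$ wastes none of its budget, so it remains to spread the contraction in proportion to $\sqrt\lambda$. A mixture of blocks $C_{d,\mu}$ with $\log\mu$ uniformly distributed does this. The proof of (a), in Appendix~\ref{app:proofs}, discretizes the mixture so that it is accurate at every date.

\subsection{Which rates are achievable?}

The overhead in Theorem~\ref{thm:universal} is the same for all pairs of condition number and accuracy that require $n$ Chebyshev steps. One may instead want to favor some pairs over others. We now describe all possible trade-offs.

Let $N(\kappa,u)\in[1,\infty)$ be defined for real $\kappa\ge2$ and integers $u\ge1$, and be non-decreasing in both arguments. A family of methods, one for each $k$, \emph{achieves} $N$ if $\Ex\|\Delta_k\|\le e^{-u}\|\Delta_0\|$ on every $\kappa$-conditioned problem whenever $k\ge N(\kappa,u)$. With $\sup\emptyset=0$, put
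\[
x_u(n):=\sup\{\sqrt{\kappa-1}:\ \kappa\ge2,\ N(\kappa,u)\le n\},\qquad W(n):=\sum_{u\ge1}x_u(n).
\]

\begin{theorem}[Achievable complexities]\label{thm:kraft}
If a family of oblivious methods achieves $N$, then $W(n)\le\pi n$ for all integers $n\ge1$. Conversely, if $W(n)\le An$ for all such $n$, then gradient descent with one schedule made of stable blocks achieves $8AN$.
\end{theorem}

\begin{proof}
Let $q$ be the polynomial of the $n$-step method. If $x<x_u(n)$, then $\Ex|q(\lambda(x))|\le e^{-u}$. Hence, for $x<x_1(n)$, the integrand in~\eqref{eq:budget} is at least $\#\{u:x<x_u(n)\}$. Letting $x_0$ increase to $x_1(n)$ gives $W(n)\le\pi n$.

For the converse, consider each date $n=2^j$ and each $u$ with $x_u(n)>0$, so that $x_u(n)\ge1$. Release the block $B_d$ with $x_u(n)\le d<2x_u(n)$. Given $(\kappa,u)$, choose $j$ with $N(\kappa,u)\le2^j<2N(\kappa,u)$. At least $u$ of the blocks released at date $2^j$ have $d\ge\sqrt{\kappa-1}$, and together they contract $[1/\kappa,1]$ by $3^{-u}$. The total length released by that date is less than $4A\cdot2^j<8AN(\kappa,u)$.
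\end{proof}

For overheads that depend on a single parameter, the criterion becomes an integral test. The calculation is in Appendix~\ref{app:proofs}.

\begin{corollary}[Integral test]\label{cor:overhead}
Let $\psi:[1,\infty)\to[1,\infty)$ be non-decreasing. If $\int_1^\infty\frac{dt}{t\psi(t)}<\infty$, then one schedule achieves $C_\psi\sqrt\kappa\,u\,\psi(\min\{\sqrt\kappa,u\})$ for some constant $C_\psi$. If the integral diverges, then no family of oblivious methods achieves $C\sqrt\kappa\,u\,\psi(\sqrt\kappa)$ or $C\sqrt\kappa\,u\,\psi(u)$, for any $C\ge1$.
\end{corollary}

For example, let $\delta>0$. One schedule stays within a factor of order $\min\{\log\kappa,\log\log(1/\epsilon)\}^{1+\delta}$ of $\sqrt\kappa\log(1/\epsilon)$, for all $\kappa\ge2$ and $\epsilon\le e^{-2}$. With $\delta=0$, this is impossible for every oblivious method.

\begin{remark}[Beyond quadratics]\label{rem:nesterov}
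If momentum is allowed, the same criterion applies to all $1$-smooth, $\kappa^{-1}$-strongly convex functions. The necessity is inherited from quadratics. For sufficiency, replace $B_d$ by a fresh run of $9d$ steps of Nesterov's method. By~\cite[Lemma~4.1 and the proof of Theorem~4.4]{BT}, its excess loss after $k$ steps is at most $2\|\Delta_0\|^2/(k+1)^2$, and $\|t_k\Delta_k-(t_k-1)\Delta_{k-1}\|\le\|\Delta_0\|$ for its parameters $t_k\ge1$. The second bound gives $\|\Delta_k\|\le\|\Delta_0\|$ by induction. The first gives $\|\Delta_{9d}\|\le\|\Delta_0\|/3$ when $\kappa\le1+d^2$. The proof of Theorem~\ref{thm:kraft} then shows that a predetermined restart sequence achieves $72AN$.
\end{remark}

\subsection{Risk under early stopping}

Finally, suppose that $y=X\beta_*+\varepsilon$, where $X$ is fixed and $\varepsilon$ has mean zero and covariance $\tau^2I$. Let $\beta_0=0$ and $R(\beta):=\Ex\|H^{1/2}(\beta-\beta_*)\|^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $\beta_{*,j}$ be the coordinates of $\beta_*$ in the eigenbasis. For any schedule, \cite[Corollary~1]{SLR} with test covariance $H$ gives
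\begin{equation}\label{eq:risk}
R(\beta_k)=\sum_j\lambda_j\Phi_k(\lambda_j)^2\beta_{*,j}^2+\frac{\tau^2}m\sum_j\big(1-\Phi_k(\lambda_j)\big)^2.
\end{equation}

\begin{corollary}[Acceleration without saturation]\label{cor:risk}
There is one schedule with the following properties at every $k\ge1$. On every problem, $R(\beta_k)$ is at most an absolute constant times the risk of the ridge estimator $(H+k^{-2}I)^{-1}X^Ty/m$. If moreover $\beta_*=H^rv$ with $\|v\|\le1$ and $r\ge0$, and $\lambda_j\le j^{-b}$ with $b>1$, then
\[
R(\beta_k)\le C_r\,k^{-2(2r+1)}+C_b\,\frac{\tau^2k^{2/b}}m .
\]
\end{corollary}

\begin{proof}
Take the schedule of Corollary~\ref{cor:overhead} with $\psi(t)=(1+\log t)^2\le2t$. It achieves $2C_\psi\sqrt\kappa\,u^2$. We apply this with $\kappa=2/\lambda$ and $u=\lfloor c(k^2\lambda)^{1/4}\rfloor$ for a small absolute constant $c$, using stability if $u=0$. Together with Markov's inequality, this gives
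\[
|\Phi_k(\lambda)|\le\exp\big(1-c(k^2\lambda)^{1/4}\big),\qquad|1-\Phi_k(\lambda)|\le2\min\{1,k^2\lambda\}.
\]
The ridge risk is~\eqref{eq:risk} with $\Phi_k(\lambda)$ replaced by $1/(1+k^2\lambda)$, so the first claim follows term by term. The second follows from $\sup_\lambda\lambda^{2r+1}\Phi_k(\lambda)^2\le C_rk^{-2(2r+1)}$ and $4\sum_j\min\{1,k^2j^{-b}\}^2\le C_bk^{2/b}$.
\end{proof}

For $m\ge\tau^2$, balancing the two terms gives the usual optimal rate $(\tau^2/m)^{(2r+1)b/((2r+1)b+1)}$~\cite{CDV}. The stopping time is of the order of the square root of the one used with a constant step size. Only the stopping time depends on $r$ and $b$.

\section{Future work and conclusions}

We have determined the cost of running gradient descent on least squares problems with a horizon-free schedule. It is an additive $\Theta(\sqrt\kappa\log\log(1/\epsilon))$ iterations for a known condition number, at most a constant factor for any prescribed monotone guarantees, and a factor $\frac2\pi\log n+O(1)$ for all guarantees at once.

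Some constants remain open. The best exponent in Theorem~\ref{thm:horizon} lies between $1/25$ and $4$, and we have not optimized the factor $44$ in Theorem~\ref{thm:equivalence}. For general strongly convex functions, Remark~\ref{rem:nesterov} gives the order of the price of universality, but not its leading constant. Finally, our stability bounds control the propagation of the initial error. It would be useful to know which of these results survive when errors also enter during the run, as they do with stochastic gradients or finite precision.

\appendix

\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:duality}}

Fix a finite set $S\subset(0,1]$. Let $K\subset\mathbb R^S$ consist of the vectors $v$ for which some $q\in\cP_n$ satisfies $v_\lambda\ge q(\lambda)^2-E(\lambda)^2$ for all $\lambda\in S$. The set $K$ is convex. It is also closed, because the vectors $(q(\lambda))_{\lambda\in S}$ form an affine subspace and stay bounded along any convergent sequence in $K$.

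Suppose that $0\notin K$. Strict separation gives a vector $w$ with $\langle w,v\rangle>0$ on $K$, and $w\ge0$ because $K$ is closed under increasing coordinates. Consider a problem with $H=\operatorname{diag}(S)$ and $\Delta_0=(\sqrt{w_\lambda})_{\lambda\in S}$. Then $\|q(H)\Delta_0\|>\|E(H)\Delta_0\|$ for all $q\in\cP_n$, which contradicts attainability.

Hence the closed sets $\{q\in\cP_n:|q(\lambda)|\le E(\lambda)\}$, for $\lambda\in(0,1]$, have the finite intersection property. The intersection of any $n$ of them with distinct $\lambda$ is compact, so they have a common element $q$. Since $E$ is non-increasing, $E(\lambda)\ge\max_{[\lambda,1]}|q|\ge E_n^*(\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}(a)}

Throughout, $v=\sqrt\lambda$. For $\sigma>0$, define $h(\sigma,v):=\sigma-\sqrt{(\sigma^2-v^2)_+}$. The ratio $h(\sigma,v)/\sigma$ is non-increasing in $\sigma$ and is at most $\min\{1,v^2/\sigma^2\}$. Since $\int_1^R\sqrt{1-s^{-2}}\,ds=\sqrt{R^2-1}-\arccos(1/R)$, we have $\int_0^\infty h(\sigma,v)\,d\sigma/\sigma=\pi v/2$. Therefore, for $M\ge1$,
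\begin{equation}\label{eq:hint}
\int_{1/M}^1h(\sigma,v)\frac{d\sigma}\sigma\ge\frac{\pi v}2-\frac1M-v^2 .
\end{equation}

\begin{lemma}[Blocks with prescribed contraction]\label{lem:packet}
For every $\sigma\in(0,1)$ and $w>0$, there is a stable block of length at most $w+3\sqrt{w/\sigma}+2/\sigma$ whose polynomial is at most $\exp(-2w\,h(\sigma,v))$ in absolute value on $[0,1]$.
\end{lemma}

\begin{proof}
Let $d$ be the smallest power of two that is at least $\sqrt{w/\sigma}+1/\sigma$, and let $d'=d-1/(2\sigma)$. Put $\mu=\sigma^2$. In the notation of Lemma~\ref{lem:order}, $z_0=\cosh\alpha$ with $\alpha=2\artanh\sigma\ge2\sigma$. For $\lambda\le\mu$, write $z=\cosh\gamma$ with $\gamma\in[0,\alpha]$, and for $\lambda>\mu$ set $\gamma=0$. Then $|C_{d,\mu}(\lambda)|\le\cosh(d\gamma)/\cosh(d\alpha)$. On $(0,\mu)$,
\[
-\gamma'(\lambda)=\frac1{\sqrt{(1-\lambda)(\mu-\lambda)}}\ge\frac1{\sqrt{\mu-\lambda}},
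\]
so $\alpha-\gamma\ge2h(\sigma,v)$ for all $\lambda\in[0,1]$. By convexity, $\log\cosh(d\gamma)\le(\gamma/\alpha)\log\cosh(d\alpha)$. Thus
\[
\log\frac1{|C_{d,\mu}(\lambda)|}\ge\frac{\alpha-\gamma}\alpha\,(d\alpha-\log2)\ge2d'\,h(\sigma,v).
\]
Repeat $C_{d,\mu}$ a total of $\lceil w/d'\rceil$ times. Since $d'\ge\sqrt{w/\sigma}$, the length is at most $w+w/(2\sigma d')+d\le w+3\sqrt{w/\sigma}+2/\sigma$.
\end{proof}

\paragraph{Construction.}
Give the $(\sigma,t)$-plane the measure $d\nu=\frac2\pi\,\frac{d\sigma}\sigma\,dt$. For integers $i,j\ge0$ with $2^j\le\sqrt{\bar\kappa}$, consider the rectangle
\[
\big[2^{-j-1},2^{-j}\big)\times\big[2^j(2^i-1),\,2^j(2^{i+1}-1)\big).
\]
Cut it into $R_i\times R_i$ cells, equally spaced in $\log\sigma$ and in $t$, where $R_i=\lceil2^{i/4}\rceil$. To a cell $Q$ with lower corner $(\sigma_Q,t_Q)$, assign the block of Lemma~\ref{lem:packet} with $\sigma=\sigma_Q$ and $w=2^{1/R_i}\nu(Q)$. Release it at date $\max\{t_Q,2^j\}$. In addition, release
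\begin{enumerate}
\item[(i)] three unit steps at every positive integer date;
\item[(ii)] two copies of $B_{4\cdot2^j}$ at date $2^j$, for every $j\ge0$;
\item[(iii)] if $\bar\kappa<\infty$, three copies of $B_d$ with $\sqrt{\bar\kappa}\le d<2\sqrt{\bar\kappa}$, at every positive integer multiple of $\sqrt{\bar\kappa}$.
\end{enumerate}
All these blocks are stable, so $|\Phi_k|\le1$ for all $k$. Now fix $n$ and write $M=M_n$.

\paragraph{Length released by date $n$.}
The blocks (i), (ii) and (iii) contribute at most $3n$, $16n$ and $6n$ steps. A cell $Q$ in rectangle $(i,j)$ has $\nu(Q)\le2^{j+i/2}$ and $1/\sigma_Q\le2^{j+1}$. Since $2^{1/R_i}\le1+1/R_i$, its block has length at most $\nu(Q)+O(2^{j+i/4})$. The rectangle has $O(2^{i/2})$ cells, so these excess lengths add up to $O(2^{j+3i/4})$. Each of its cells has width at most $2^{j+3i/4}$ in $t$.

A cell is released by date $n$ exactly when $2^j\le M$ and $t_Q\le n$, and in that case $2^i\le2n2^{-j}$. For fixed $j$, the released cells therefore have total measure at most $\frac2\pi n\log2+O(n^{3/4}2^{j/4})$, and their excess lengths sum to $O(n^{3/4}2^{j/4})$. Summing over the at most $1+\log_2M$ values of $j$, and using $M\le n$, shows that the total length released by date $n$ is at most $\frac2\pi n\log M+Cn$.

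\paragraph{Contraction by date $n$.}
The case $\lambda=1$ is settled by any unit step, so let $1/\bar\kappa\le\lambda<1$. Since $h(\sigma,v)/\sigma$ is non-increasing, we have $h(\sigma,v)\le2^{1/R_i}h(\sigma_Q,v)$ on a cell $Q$. Hence the polynomial of its block is bounded by $\exp(-2\int_Qh\,d\nu)$. The released cells cover $[1/M,1)\times[0,n]$. Let $P$ be the product of their polynomials and those of the released blocks (i). By~\eqref{eq:hint},
\[
\log\frac1{|P(\lambda)|}\ge2nv-\frac{4n}{\pi M}-\frac4\pi nv^2+3n\log\frac1{1-v^2}.
\]
Comparing power series gives $2\artanh v-2v\le\log\frac1{1-v^2}$ and $\frac4\pi v^2\le2\log\frac1{1-v^2}$. Therefore
\begin{equation}\label{eq:almost}
\log\frac1{|P(\lambda)|}\ge2n\artanh v-\frac{4n}{\pi M}\ge\log\frac1{E_n^*(\lambda)}-\frac{4n}{\pi M}.
\end{equation}

It remains to make up the last term. Suppose first that $M=n$. Two of the released blocks (ii) have length greater than $2n$, so each is bounded by $\max\{1/3,E_n^*(\lambda)\}$. If $E_n^*(\lambda)\ge1/3$, one of them alone gives the claim. Otherwise they add $2\log3>4/\pi$ to the lower bound~\eqref{eq:almost}. Suppose next that $M=\sqrt{\bar\kappa}<n$. Then $3\lfloor n/M\rfloor\ge3n/(2M)$ blocks (iii) have been released, and each is bounded by $1/3$ on $[1/\bar\kappa,1]$. This is enough because $\frac32\log3>4/\pi$. In every case, $|\Phi_k(\lambda)|\le E_n^*(\lambda)$ once the blocks released by date $n$ have been run. \qed

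\subsection{Proof of Corollary~\ref{cor:overhead}}

Write $r=\sqrt\kappa$. Suppose that $\Psi:=1+\int_1^\infty\frac{dt}{t\psi(t)}$ is finite, and let $N=ru\,\psi(\min\{r,u\})$. If $N\le n$, then $ru\psi(u)\le n$ or $ru\psi(r)\le n$. Hence
\[
x_u(n)\le\frac n{u\psi(u)}+r_u,\qquad r_u:=\sup\{r\ge1:ru\psi(r)\le n\}.
\]
The first terms sum to at most $n\Psi$. The number of indices $u$ with $r_u>r$ is at most $n$ for $r<1$, and at most $n/(r\psi(r))$ for $r\ge1$. Integrating over $r$ gives $\sum_ur_u\le n\Psi$. Thus $W(n)\le2n\Psi$, and Theorem~\ref{thm:kraft} applies.

Conversely, suppose that oblivious methods achieve $N=Cru\,\psi(u)$. Then $x_u(n)/n\to1/(Cu\psi(u))$ as $n\to\infty$, for each $u$. By Fatou's lemma and Theorem~\ref{thm:kraft}, $\sum_u1/(u\psi(u))\le\pi C$, so the integral converges. If instead they achieve $N=Cru\,\psi(r)$, then, with $r=\sqrt{1+x^2}$,
\[
\pi n\ge W(n)=\int_0^\infty\#\{u:x_u(n)\ge x\}\,dx\ge\int_1^\infty\Big\lfloor\frac n{Cr\psi(r)}\Big\rfloor dx .
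\]
Dividing by $n$, and using Fatou's lemma and $dx/dr\ge1$, we get $\int_{\sqrt2}^\infty\frac{dr}{r\psi(r)}\le\pi C$. \qed

\end{document}
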